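# A SHORT PROOF OF CONVERGENCE FOR CONCAVITY-RESTRICTED RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof that the random search algorithm of Matzkin (1999) maximizes a step function, subject to concavity constraints and bounds, with probability tending to one. As in the original theorem, the data are in general position and some solution has positive subgradients. One explicit perturbation of that solution replaces the nested convex sets and approximation theorems of the original proof.

The result requires that ties at the solution can be broken without loss, and that the bounds either be slack or leave room for a constant function. The original proof uses conditions on ties and bounds without stating them. Small examples show that the theorem is false if either is omitted.

## 1 Introduction

This paper presents a short proof of the main convergence theorem of Matzkin (1999). The theorem concerns an algorithm that computes nonparametric estimators of a concave function by searching over its values and subgradients at finitely many points. Candidates are generated from the minimum of randomly drawn linear functions. Matzkin's Theorem 1 deals with continuous objective functions. Her Theorem 2, which is the difficult one, deals with objective functions that depend only on the order of the values.

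Both theorems reduce to finding an open set of feasible points that are optimal or nearly so, since repeated independent draws eventually hit such a set. This reduction is the one Matzkin uses, and it is classical in random search (see Brooks (1958) and Solis and Wets (1981)). For step functions, she finds the open set by distinguishing three cases. Two of them require constructing a nested family of convex sets and then realizing these as upper contour sets of a concave function, through results that include those of Kannai (1974) and Mas-Colell (1974). We know of no other proof of her theorem.

The proof given here writes down a point of the open set. If $(h^i,T^i)$ are the values and subgradients at a solution, the point is

$$h^i-t(h^i)^2+t^2r^i,\qquad (1-2th^i)\,T^i+t^2u^i,$$

where $t>0$ is small, $r$ is a ranking that breaks the ties, and $u^i$ solves fewer linear equations than it has coordinates. The verification consists of completing a square. The idea of gaining slack from a strictly concave transformation, here $s\mapsto s-ts^2$, comes from Matzkin's proof. What we add is that it can be applied directly to the given numbers, because a term of order $t^2$ takes care of both the ties and the constraints that remain binding.

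Working with finitely many inequalities in place of functions is in the tradition of Afriat (1967) and, for strict concavity, Matzkin and Richter (1991). The closest later work asks which orderings have concave representations. Richter and Wong (2004) answer this for finite sets by a theorem of the alternative, and Kannai (2005) gives direct constructions. Quah and Tang (2026) study convex completions of incomplete orderings. We use none of these results.

The printed statement of Matzkin's Theorem 2 cannot be proved literally. Her proof takes for granted that ties can be broken without lowering the objective, and that only concavity constraints can bind at the solution. Also, her hyperplane condition gives general position only when there are more observations than dimensions. We make these three points explicit, weaken the second, and show that the conclusion can fail when any one of them is ignored. Otherwise the theorem keeps its generality: the dimension, the initial point, and the positive sampling density are arbitrary.

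Section 2 sets up the optimization problem, and Section 3 states the algorithm and the convergence results. Section 4 contains the examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 The optimization problem

Let $x^1,\dots,x^N$ be distinct points of $R^K$. Let $Y=(h;T)=(h^1,\dots,h^N;T^1,\dots,T^N)$, with $h^i\in R$ and $T^i\in R^K$. Define the linear functions

$$S_{ij}(Y)=h^i+T^i\cdot(x^j-x^i)-h^j .$$

Given $L:R^N\to R$, the problem is

$$
\begin{aligned}
(1)\quad &\text{Maximize } L(h)\ \text{ subject to}\\
&(R.1)\quad S_{ij}(Y)\ge 0\qquad i\ne j,\\
&(R.2)\quad CY\le c .
\end{aligned}
$$

The constraints (R.1) express concavity, and (R.2) collects any other linear restrictions. We denote the constraint set by $D$ and write $L(Y)$ for $L(h)$.

We call $L$ a *step function* if $L(h)$ depends only on the signs of the differences $h^i-h^j$. Such a function takes finitely many values. A *tie-breaking* of $h$ is a permutation $r=(r^1,\dots,r^N)$ of $(1,\dots,N)$ such that $r^i<r^j$ whenever $h^i<h^j$.

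The points $x^i$ are in *general position* if every $K+1$ or fewer of them are affinely independent. When $N>K$, this is exactly Matzkin's condition that no $K+1$ of them lie in a common hyperplane.

### 2.1 An example of a step function

Matzkin's application is the binary threshold-crossing model. There, given $y^i\in\{0,1\}$, $L(h)$ is the maximum of

$$(2)\qquad \sum_{i=1}^N\{y^i\ln F^i+(1-y^i)\ln(1-F^i)\}$$

over those $F\in[0,1]^N$ for which $F^i\le F^j$ whenever $h^i\le h^j$. Breaking ties in $h$, or moving $h$ slightly, can only remove constraints on $F$. Hence no tie-breaking lowers this $L$, and $L$ is lower semicontinuous.

## 3 The random search method

### 3.1 Description of the algorithm

A *min_lin draw* is produced from a random vector $Z=(a^1,\dots,a^N;b^1,\dots,b^N)$ with an everywhere positive density on $R^N\times R^{NK}$. For each $i$, choose an index $j$ that minimizes $a^j+b^j\cdot x^i$, taking $j=i$ when possible and the first minimizer otherwise. Then set

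$$(h^i,T^i)=(a^j+b^j\cdot x^i,\ b^j).$$

Successive draws use independent copies of $Z$.

The algorithm keeps a current point $Y^0\in D$ and looks for a better one along three kinds of segments in $D$:

1. a fixed number of segments through $Y^0$ that are parallel to an axis;
2. a fixed number of segments joining $Y^0$ to points generated by parametric functions;
3. $M$ segments joining $Y^0$ to min_lin draws.

Here $M$ is Matzkin's NUMBER_MIN_LIN_POINTS, and the first two numbers may be zero. The search of a segment includes its endpoints. If it fails, it is followed by a *deep search*, which starts from a few points of the segment and moves from each of them parallel to each axis. A draw outside $D$ is discarded and counts as a failed search.

Whenever a strictly better point is found, it becomes $Y^0$ and the list is started again. The algorithm returns $Y^0$ once it has reached the end of the list a prescribed positive number of times. (We read the jump to (2.1) in Matzkin's step (3.5) as a misprint for (3.1).) When $L$ is a step function there can be only finitely many improvements, so the algorithm always stops.

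### 3.2 Convergence properties of the algorithm

The following lemma is the only probabilistic ingredient of the convergence results.

**LEMMA 1:** *Suppose that $D$ contains a nonempty open set on which $L\ge\ell$. Then there is $p>0$, independent of $M$ and of the initial point, such that the algorithm returns a point with $L<\ell$ with probability at most $(1-p)^M$.*

The first theorem covers continuous objective functions, and its proof is essentially Matzkin's. That proof also uses an interior point of $D$, and it needs only half of continuity.

**THEOREM 1:** *Suppose that $D$ has nonempty interior and that $L$ is lower semicontinuous at a solution $Y^*$ of (1). For each $\varepsilon>0$ there is $p>0$ such that, for all $M$, the algorithm returns a point with $L\le L(Y^*)-\varepsilon$ with probability at most $(1-p)^M$.*

Theorem 1 applies to the likelihood (2). It also applies to any step function for which some solution has no ties, since $L$ is constant near that solution. In both cases a small enough $\varepsilon$ gives exact maximization, and the constraints (R.2) may bind. For a general continuous $L$, the theorem concerns the point returned and does not assert that the algorithm stops.

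The main theorem deals with the remaining difficulty. The solution may have ties, perhaps only one way of breaking them is harmless, and that way is not known to be feasible.

**THEOREM 2:** *Let $L$ be a step function, let (R.2) consist of lower and upper bounds on the coordinates of $Y$, and let $x^1,\dots,x^N$ be in general position. Let $Y^*=(h^*;T^*)$ be a solution of (1) in which every coordinate of $T^*$ is positive. Assume that*

*(i) some tie-breaking $r$ of $h^*$ satisfies $L(r)\ge L(h^*)$, and*

*(ii) either no bound binds at $Y^*$, or the lower bounds on $T$ are nonpositive and some number $\gamma$ lies strictly between the two bounds on every $h^i$.*

*Then there is $p>0$ such that, for all $M$, the algorithm returns a solution of (1) with probability at least $1-(1-p)^M$. In particular, this probability converges to 1 as $M\to\infty$.*

Condition (i) enters Matzkin's proof where she infers, from $L$ being a step function, that the optimal value is attained by a vector without ties. The first alternative in (ii) enters where she states that $Y^*$ is on the boundary of $D$ if and only if a concavity constraint binds. The second alternative adds the usual bounds, $0\le T^i\le\overline T$ and $\underline h\le h^i\le\overline h$ with $\underline h<\overline h$, whether or not they bind.

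## 4 Behavior of the algorithm in three small examples

This section shows that the conditions made explicit in Theorem 2 cannot be omitted. It plays no part in the proof of that theorem. The examples rest on the fact that the line and deep searches almost never produce a fourfold tie.

**LEMMA 2:** *Let $N=4$. Suppose that, on $D$, $L$ equals 1 when $h^1=h^2=h^3=h^4$ and equals 0 otherwise. Suppose that no parametric segments are used. Then, for Lebesgue almost every initial point in $D$ and every $M$, the algorithm returns a point with $L=0$ with probability one.*

In each example below, $N=4$, the coordinates of $T$ are restricted to $[0,5]$, and $h^*=0$. The set $D$ has nonempty interior, every printed hypothesis of Matzkin's Theorem 2 holds, and the maximum is 1. By Lemma 2, the algorithm misses it.

*Ties.* Let $K=2$, $x^i=(i,1/i)$, $T^{*i}=(1/i,i)$, and $-1\le h^i\le1$. No three of the points are collinear. Since $S_{ij}(Y^*)=j/i+i/j-2>0$ for $i\neq j$, $Y^*$ is interior to $D$. Let $L$ be the indicator of $h^1=h^2=h^3=h^4$. Only condition (i) fails.

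*Bounds.* Keep the same $x^i$ and $T^{*i}$, but require $h^1,h^4\in[-1,0]$ and $h^2,h^3\in[0,1]$. Let $L$ be the indicator of

$$(3)\qquad \max\{h^2,h^3\}\le\min\{h^1,h^4\}.$$

On $D$, this holds only when $h=0$. The point $(-\delta,\delta,\delta,-\delta;T^*)$ is interior for small $\delta>0$, and (i) holds with $r=(3,1,2,4)$. Only condition (ii) fails.

*Few observations.* Let $K=4$, so that the hyperplane condition is vacuous. Let $x^i=(i,5-i,1,1)$, $T^{*i}=(1,1,1,1)$, and $-1\le h^i\le 1$, and let $L$ again be the indicator of (3). The points are equally spaced on a line, so (R.1) implies $h^1+h^4\le h^2+h^3$. Together with (3), this forces all four values to be equal. Adding a small positive multiple of $(-\|x^i\|^2,-2x^i)$ to each $(h^{*i},T^{*i})$ gives an interior point. Only general position fails.

## 5 Conclusion

We have proved Matzkin's convergence theorem for step functions, with its conditions on ties, bounds, and general position made explicit. The proof moves a solution along one quadratic curve. The linear term loosens the binding constraints between observations with different values. The quadratic term loosens those between tied observations and puts them in the desired order. Because the move is small, slack bounds stay slack.

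## 6 Appendix

**PROOF OF LEMMA 1:** Let $U$ be the open set, and let $\Phi(Z)$ be the point with $h^i=a^i+b^i\cdot x^i$ and $T^i=b^i$. The map $\Phi$ is linear and invertible, so $p=\Pr(\Phi(Z)\in U)>0$. If $\Phi(Z)\in U$, then

$$(a^j+b^j\cdot x^i)-(a^i+b^i\cdot x^i)=S_{ji}(\Phi(Z))\ge0\qquad\text{for all } i,j,$$

so the min_lin draw is $\Phi(Z)$ itself. Once such a draw has been examined, the current value of $L$ is at least $\ell$, and it never decreases. The algorithm makes at least $M$ draws before stopping. It can therefore return a point with $L<\ell$ only if $\Phi(Z)\notin U$ for each of the first $M$ copies of $Z$. This event has probability $(1-p)^M$. ∎

**PROOF OF THEOREM 1:** By lower semicontinuity, $L\ge L(Y^*)-\varepsilon/2$ on an open ball around $Y^*$. If $\widetilde Y$ is interior to the convex set $D$, so is $(1-t)Y^*+t\widetilde Y$ for $0<t\le1$. Hence the ball meets the interior of $D$. Apply Lemma 1 to their intersection. ∎

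**PROOF OF THEOREM 2:** We may assume that no bound binds at $Y^*$. Indeed, under the second alternative in (ii), the midpoint of $Y^*$ and $(\gamma,\dots,\gamma;0,\dots,0)$ satisfies (R.1), satisfies every bound strictly, and has positive subgradients and the same order of values. So it can take the place of $Y^*$. Write $Y^*=(h;T)$.

Fix $i$. Since $T^i\ne0$, the equation $T^i\cdot(x-x^i)=0$ defines a hyperplane through $x^i$. By general position, it contains at most $K$ of the data points, and these are affinely independent. The corresponding vectors $x^j-x^i$, $j\ne i$, are therefore linearly independent, so there is $u^i\in R^K$ such that

$$(4)\qquad u^i\cdot(x^j-x^i)=N\quad\text{whenever } j\ne i \text{ and } T^i\cdot(x^j-x^i)=0 .$$

With $r$ as in (i), define $Y_t$ by

$$h_t^i=h^i-t(h^i)^2+t^2r^i,\qquad T_t^i=(1-2th^i)\,T^i+t^2u^i .$$

For small $t>0$, the bounds and the slack concavity constraints remain slack. If instead $S_{ij}(Y^*)=0$ with $i\neq j$, then $T^i\cdot(x^j-x^i)=h^j-h^i$, and substitution gives

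$$S_{ij}(Y_t)=t\,(h^j-h^i)^2+t^2\,[\,r^i-r^j+u^i\cdot(x^j-x^i)\,].$$

When $h^j\ne h^i$, this is positive for small $t>0$. When $h^j=h^i$, (4) applies, and it equals $t^2(r^i-r^j+N)>0$. So $Y_t$ is interior to $D$ for small $t>0$.

For small $t>0$, the values $h^i_t$ are also ordered as $r$ is. Strict inequalities among the $h^i$ persist, and $h^i=h^j$ gives $h_t^i-h_t^j=t^2(r^i-r^j)$.

Fix such a $t$. Every point near $Y_t$ is feasible and has its values ordered as $r$ is, so its objective value is $L(r)\ge L(Y^*)$. Since the algorithm always stops, Lemma 1 with $\ell=L(Y^*)$ completes the proof. ∎

**PROOF OF LEMMA 2:** For distinct $i,j,k$, let $\Delta(Y)=(h^i-h^j,\,h^j-h^k)\in R^2$. If $Y$ is a min_lin draw, then $\Delta(Y)$ equals $\Lambda(Z)$ for one of finitely many linear maps $\Lambda$, determined by which linear function is chosen at each point. No $\Lambda$ is zero, because $x^i\ne x^j$.

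For almost every initial point $Y^0$, the four values are distinct and, for each triple, $\Delta(Y^0)$ lies outside the range of every $\Lambda$ of rank one. Fix such a $Y^0$. For each $\Lambda$, the set of $Z$ for which $\Lambda(Z)$ is a multiple of $\Delta(Y^0)$ is then a proper subspace, and so has probability zero. Since $\Delta(Y^0)\neq0$, it follows that, with probability one, no $\Delta$ vanishes anywhere on $[Y^0,Y]$. That is, no point of this segment has three equal values.

A deep search from the segment changes one coordinate, so it cannot make all four values equal. Neither can a search along a parallel segment followed by a deep search, which changes at most two coordinates of $Y^0$. Hence, with probability one, no improvement is found and the algorithm returns $Y^0$. ∎
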